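\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\relu}{\mathrm{ReLU}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{conj}{Conjecture}

\title{Counting local minima in rectifier-based regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectifier network has to divide its hidden units among the parts of the function it is learning, and small examples show that a wrong division can be a local minimum. We ask which divisions are local minima, and how many minima each one produces. We work with uniform inputs, squared error and one always active unit. For a generic smooth target on an interval we classify the critical points with $m$ kinks and small error. All are non-degenerate minima, each is determined by its numbers of kinks between consecutive inflection points, and $k$ inflection points give $(1+o(1))m^k/k!$ of them. For $x^3$ there are exactly $m+1$, with no restriction on the error. In higher dimensions the units can also tilt. We prove that for generic additive targets almost every division is still a local minimum. For $|\mathbf{x}|^2$ on a cube we find the threshold: a coordinate cut into $N$ pieces can coexist with one cut into $\sqrt5N^2$ pieces, and beyond that the minimum becomes a saddle.
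\end{abstract}

\section{Introduction}

The simplest way for a rectifier network to get stuck is for its units to switch off. \citet{SCP} exhibit a less obvious way. Their Proposition 3 concerns six points on a line, lying in two regions, and three hidden units. One solution spends two units on the first region and one on the second. A worse solution does the opposite. They conjecture that the idea extends non-trivially to high dimensions.

The labels in that example are convex on the first region and concave on the second. This suggests what the regions should be when the data have no gaps: the arcs between the inflection points of the target. We call the list of the numbers of kinks in these arcs an \emph{allocation}, and we ask whether allocations are a complete description of the local minima. Does every allocation occur? Can one occur twice? Which of them survive in higher dimensions?

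In one dimension, and at small error, the description is complete. Each allocation that gives every arc a fixed minimal number of kinks occurs exactly once, however unbalanced it is (Theorem~\ref{thm:main}). The reason for uniqueness is that the error of a piecewise linear fit becomes convex in the positions of the kinks after a suitable change of coordinate. For $x^3$ no restriction on the error or the allocation is needed (Theorem~\ref{thm:cubic}).

For an additive target on a cube, the units are divided among the arcs of all the coordinates. All moderately balanced allocations are local minima with respect to all the weights (Theorem~\ref{thm:additive}), which proves a precise form of the conjecture above. Some balance is now necessary, and for the paraboloid we determine how much (Theorem~\ref{thm:paraboloid}).

\section{Literature Review}

Complete descriptions of rectifier error surfaces exist for very few targets. \citet{CJR} classify the critical points for affine targets on an interval, where the suboptimal minima are caused by dead units. \citet{IJKR} prove that a single hidden unit has finitely many critical functions for a continuous piecewise polynomial target. They also construct a Lipschitz target with uncountably many locally optimal functions.

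In one dimension the problem is that of linear splines with free knots. The closest work is \citet{BCSW}. They show, using topological degree, that a smooth target with $f''>0$ has a unique best approximation if $\log f''$ is concave or the number of knots is large. \citet{Chow} treats higher orders. Our classification extends eventual uniqueness from one arc to any number of arcs, where it becomes uniqueness within each allocation. The reduction to matching residuals of local least-squares lines, and the use of log-concavity, come from this literature. So does the asymptotic formula for the best error \citep{McClure,BS}.

In higher dimensions, \citet{SS} and \citet{AF} establish suboptimal minima for Gaussian inputs and labels produced by a network. \citet{ZGBL} show that a linear skip connection removes those with non-negative output weights for positive planar teachers. Our models always contain the equivalent of such a connection.

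\citet{HPWL} construct one convex polynomial on a three-dimensional box that has local minima with any number of kink planes. They count the ways of assigning duplicated units to these planes, all of which compute the same function. We use the same form of the second variation, a volume term plus a term on each kink plane. Our minima have no duplicated units, compute different functions, and occur for generic additive targets.

\section{Examples of misallocation}

In this section we set up the calculus and solve two examples.

\subsection{Constructing the examples}

For a target $F$ on $[-1,1]^d$ we consider
\[
\M(\mathbf{x})=\sum_{j=0}^m v_j\relu(\mathbf{w}_j\cdot\mathbf{x}+b_j)+c,
\qquad
\LL=2^{1-d}\int_{[-1,1]^d}(F-\M)^2 .
\]
We work in the open set of weights where $v_0\ne0$ and unit $0$ is active on the whole cube. That unit and $c$ supply an arbitrary affine function, and the model has no blind spot. We count \emph{functions} $\M$, not weight vectors.

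Suppose that $\M$ has kinks on $m$ distinct hyperplanes $x_{l(j)}=t_j$. From now on $v_j\neq0$ denotes the jump of the slope across the $j$-th one. By homogeneity and $\relu(-u)=\relu(u)-u$, nearby weights compute the functions
\begin{equation}\label{eq:chart}
\M+\delta_0+\sum_{j=1}^m v_j\big[\relu(x_{l(j)}-t_j+\delta_j)-\relu(x_{l(j)}-t_j)\big],
\end{equation}
where $\delta_0,\dots,\delta_m$ are arbitrary small affine functions of $\mathbf{x}$. We call a local minimum \emph{non-degenerate} if the loss grows at least like a positive multiple of $|\delta|^2$.

Let first $d=1$, call the target $f\in C^4[-1,1]$, and put $g=f''$. For a \emph{cell} $[a,b]$ of length $H$, let $\ell$ be the least-squares line of $f$ on it, let $\rho=f-\ell$, and set
\[
e=\int_a^b\rho^2,\qquad L=\rho(a),\quad R=\rho(b),\qquad U=-\rho'(a),\quad V=\rho'(b).
\]

\begin{lem}[One cell]\label{lem:cell}
With $g$ evaluated at $a+H\nu$ and integrals over $\nu\in[0,1]$,
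\begin{align*}
L&=H^2\!\int g\,\nu(1-\nu)^2, & U&=H\!\int g\,(1-\nu)^2(1+2\nu),\\
R&=H^2\!\int g\,\nu^2(1-\nu), & V&=H\!\int g\,\nu^2(3-2\nu).
\end{align*}
Moreover $\partial_ae=-L^2$, $\partial_be=R^2$ and
\[
\partial_aL=-U+\tfrac{4L}{H},\qquad \partial_bL=\tfrac{2R}{H},\qquad
\partial_aR=-\tfrac{2L}{H},\qquad \partial_bR=V-\tfrac{4R}{H}.
\]
\end{lem}

\begin{proof}
The residual is orthogonal to affine functions, so $\int_a^b g\phi=[\rho'\phi-\rho\phi']_a^b$ for every cubic $\phi$. This gives the four integrals. Orthogonality also gives the derivatives of $e$. Let $G$ be the reproducing kernel of the affine functions in $L^2[a,b]$. It has $G(a,a)=G(b,b)=4/H$ and $G(a,b)=-2/H$. Differentiating the normal equations gives $\partial_a\ell=-L\,G(a,\cdot)$ and $\partial_b\ell=R\,G(b,\cdot)$, and the last four formulas follow.
\end{proof}

The inflection points cut $[-1,1]$ into \emph{arcs}. A cell is \emph{inner} if it lies in one arc and \emph{crossing} otherwise. On an inner cell $L,R,U,V$ have the sign of $g$, and comparing the integrands gives
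\begin{equation}\label{eq:three}
U/L\ge3/H,\qquad V/R\ge 3/H .
\end{equation}

\begin{defin}
A \textbf{stationary fit} is a continuous piecewise affine function $s$, with kinks $-1<t_1<\dots<t_m<1$, that equals the least-squares line of $f$ on each of the $m+1$ cells. Its \textbf{allocation} is the list of the numbers of kinks in the arcs.
\end{defin}

The first-order variations in \eqref{eq:chart} are all the functions $P$ that are affine on each cell, continuous or not. Hence the stationary fits are exactly the critical points with $m$ kinks. We write $r_j=(f-s)(t_j)$. This is both the $R$ of the cell to the left of $t_j$ and the $L$ of the cell to its right. Likewise, $v_j$ is the $V$ of the left cell plus the $U$ of the right one.

Let $J_j(P)=P(t_j+)-P(t_j-)$. We attach to $s$ a number and a family of quadratic forms,
\[
\mu=\frac12\int_{-1}^1(f-s)x^2,\qquad
T(P;\mu')=\int_{-1}^1P^2-\sum_j\frac{r_j+3\mu'}{v_j}J_j(P)^2 .
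\]

\begin{lem}[Second variation]\label{lem:second}
Let $F=\sum_lf_l(x_l)$ and $\M=\sum_ls_l(x_l)$, where $s_l$ is a stationary fit of $f_l$ with data $\mu_l,T_l$. Then $\M$ is a critical point. For $l\neq l'$ and mean-zero step functions $S,S'$ on the cells of $s_l,s_{l'}$, write $S=\gamma x+P$ and $S'=\gamma'x+P'$ with $P,P'$ orthogonal to $x$, and put
\[
Q_{ll'}(S,S')=\tfrac23(\gamma+\gamma')^2+T_l(P;\mu_{l'})+T_{l'}(P';\mu_l).
\]
If all $T_l(\cdot\,;0)$ and all $Q_{ll'}$ are positive definite, then $\M$ is a non-degenerate local minimum. If some $Q_{ll'}$ takes a negative value, then $\M$ is a saddle.
\end{lem}

\begin{proof}
The $j$-th bracket in \eqref{eq:chart} equals $\mathbf{1}[x_{l(j)}>t_j]\,\delta_j+\chi_j$. The remainder $\chi_j$ is $O(|\delta|)$ and is supported within $O(|\delta|)$ of the kink plane. Its integral in $x_{l(j)}$ is $\frac12\delta_j^2|_{x_{l(j)}=t_j}+O(|\delta|^3)$. Let $Y=\delta_0+\sum_jv_j\mathbf{1}[x_{l(j)}>t_j]\,\delta_j$. As a function of $x_l$ alone, $Y$ is affine on the cells of $s_l$, so it is orthogonal to $f_l-s_l$. Writing $\mathbb E$ for uniform averages, we find that the loss changes by
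\begin{equation}\label{eq:taylor}
2\,\mathbb E Y^2-\sum_jv_j\,\mathbb E\big[(F-\M)\delta_j^2\mid x_{l(j)}=t_j\big]+O(|\delta|^3).
\end{equation}

There is a unique decomposition
\[
Y=c_0+\sum_lP_l(x_l)+\sum_{l\ne l'}S_{ll'}(x_l)\,x_{l'},
\]
where the $P_l$ are piecewise affine, the $S_{ll'}$ are step functions, and all have mean zero. These pieces are linear coordinates for $\delta$. Terms depending on different sets of variables are orthogonal, and
\[
2\,\mathbb E\big[S(x_l)x_{l'}+S'(x_{l'})x_l\big]^2=\tfrac29(\gamma+\gamma')^2+\tfrac13\!\int P^2+\tfrac13\!\int P'^2 .
\]
On the plane $x_l=t_j$ we have $v_j\delta_j=J_j(P_l)+\sum_{l'\neq l}J_j(S_{ll'})x_{l'}$. Each $f_{l'}-s_{l'}$ is orthogonal to $1$ and $x$. So the $j$-th term of the sum in \eqref{eq:taylor} is
\[
\frac{r_j}{v_j}J_j(P_l)^2+\frac13\sum_{l'\ne l}\frac{r_j+3\mu_{l'}}{v_j}J_j(S_{ll'})^2 .
\]
The quadratic part of \eqref{eq:taylor} is therefore $2c_0^2+\sum_lT_l(P_l;0)+\frac13\sum_{l<l'}Q_{ll'}(S_{ll'},S_{l'l})$.
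\end{proof}

Positivity of $T(\cdot\,;0)$ can be checked one cell at a time. For an arbitrary function $\kappa$, give each cell the form
\[
B(u,u')=\Big(\frac UL-\frac4H-\kappa(a)\Big)u^2-\frac4H\,uu'+\Big(\frac VR-\frac4H+\kappa(b)\Big)u'^2 .
\]

\begin{lem}\label{lem:local}
Let $s$ be a stationary fit with $L,R\ne0$ on every cell. Given $P$, put $u_j=r_jJ_j(P)/v_j$ and $u_0=u_{m+1}=0$. Let $P_u$ equal $u_jG(t_j,\cdot)-u_{j+1}G(t_{j+1},\cdot)$ on $[t_j,t_{j+1}]$, where $t_0=-1$ and $t_{m+1}=1$. Then
\[
T(P;0)=\int(P-P_u)^2+\sum_{j=0}^mB(u_j,u_{j+1}).
\]
In particular $T(\cdot\,;0)$ is positive definite if the last sum is positive definite in $u$.
\end{lem}

\begin{proof}
We have $\int PP_u=\sum u_jJ_j(P)$, and on one cell $\int P_u^2=\frac4H(u^2+uu'+u'^2)$. The terms with $\kappa$ telescope, so $\sum B=\sum u_j^2v_j/r_j-\int P_u^2=\sum u_jJ_j(P)-\int P_u^2$. Now expand the square.
\end{proof}

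On a cell where $g\ne0$, let $\lambda=g'/g$ and $\theta=R/L>0$. By the integrals in Lemma~\ref{lem:cell}, the numbers $\lambda_L=(\partial_a+\partial_b)L/L$ and $\lambda_R=(\partial_a+\partial_b)R/R$ are averages of $\lambda$, with weights $|g|\nu(1-\nu)^2$ and $|g|\nu^2(1-\nu)$. The derivative formulas give
\begin{equation}\label{eq:B}
B=\frac2{\theta H}(\theta u-u')^2-\big(\lambda_L+\kappa(a)\big)u^2+\big(\lambda_R+\kappa(b)\big)u'^2 .
\end{equation}
Thus $B$ is positive definite if $\lambda$ is strictly decreasing on the cell and $\kappa=-\lambda$.

\subsection{The cubic: local minima in one dimension}

\begin{thm}\label{thm:cubic}
For $f(x)=x^3$ and every $m\geq0$ there are exactly $m+1$ critical points with $m$ kinks, one for each allocation $(n_-,n_+)$ with $n_-+n_+=m$. All of them are non-degenerate local minima.
\end{thm}

\begin{proof}
Rescale so that $g(x)=x$. With $y=b/H$, Lemma~\ref{lem:cell} gives
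\begin{equation}\label{eq:cubic}
L=H^3\,\frac{5y-3}{60},\qquad R=H^3\,\frac{5y-2}{60},\qquad V=H^2\,\frac{10y-3}{20}.
\end{equation}
A stationary fit has no kink at $0$, since the two adjacent cells would have residuals of opposite signs there. Let $[a,b]$ be its crossing cell. Then $R>0$: either $b$ is a kink and $R$ is the $L$ of a convex cell, or $b=1$ and $y\ge\frac12$. Symmetrically $L<0$. Thus $\frac25<y<\frac35$, or equivalently $\xi=-a/b\in(\frac23,\frac32)$.

\medskip\noindent\textbf{Existence and uniqueness.}
Let the cells to the left and right of a kink $t>0$ have lengths $pt$ and $qt$. By \eqref{eq:cubic}, their lines meet at $t$ exactly when
\[
p^2(5-2p)=q^2(5+2q).
\]
This determines $q\geq 0$ from $p\in[0,\frac52]$. The next endpoint is $(1+q)t$, and its value of $p$ is $q/(1+q)<1$. The left side of the equation increases on $[0,\frac53]$ and decreases on $[\frac53,\frac52]$. The first value $p=1+\xi$ lies in the second interval, and all later values lie in the first. So all the successive values $q_1,q_2,\dots$ are continuous decreasing functions of $\xi\in[\frac23,\frac32]$, vanishing only at $\xi=\frac32$.

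Put $\Phi_n(\xi)=\prod_{i\le n}(1+q_i)$, with $\Phi_0=1$. The cells end at $\pm1$ exactly when $b\,\Phi_{n_+}(\xi)=1=|a|\,\Phi_{n_-}(1/\xi)$. The first equation fixes $b$, and what remains is
\[
\Phi_{n_+}(\xi)=\xi\,\Phi_{n_-}(1/\xi).
\]
The left side is non-increasing and the right side is strictly increasing. The left side is the larger at $\xi=\frac23$ and the smaller at $\xi=\frac32$. There is exactly one solution.

\medskip\noindent\textbf{Minimality.}
On the crossing cell $HV/R=6+3/(5y-2)>9$, and symmetrically $HU/L>9$. With \eqref{eq:three} this gives $v_j/r_j>0$, so all $m$ points are true kinks. Take $\kappa=-1/x$. On inner cells $B$ is positive definite by \eqref{eq:B}. On the crossing cell both diagonal coefficients exceed $(9-4-\frac52)/H>2/H$, so $B$ is positive definite there too. Apply Lemmas~\ref{lem:local} and~\ref{lem:second}.
\end{proof}

\begin{rem}
For the allocation $(0,m)$ we have $a=-1$ and hence $b>\frac23$. At every width there is thus a local minimum that is affine on $[-1,\frac23]$, although none of its units is dead or duplicated.
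\end{rem}

\subsection{The paraboloid: local minima in high dimensions}

For $f(x)=x^2$ we have $L=R=H^2/6$. The only stationary fit with $N$ cells therefore has equal cells. Call it $s^N$.

\begin{thm}\label{thm:paraboloid}
Let $F=|\mathbf{x}|^2$ and $\M=\sum_{l=1}^ds^{N_l}(x_l)$, with all $N_l\ge2$.
\begin{itemize}
\item[i)] If $\max N_l<\sqrt5\,(\min N_l)^2$, then $\M$ is a non-degenerate local minimum.
\item[ii)] If $\max N_l>\sqrt5\,(\min N_l)^2+1$, then $\M$ is a saddle.
\end{itemize}
\end{thm}

\begin{proof}
With $\kappa=0$, formula \eqref{eq:B} reads $B=\frac2H(u-u')^2$. Since $u_0=0$, each $T_l(\cdot\,;0)$ is positive definite. Consider two coordinates with $N$ and $N'$ cells, of lengths $H=2/N$ and $H'=2/N'$. For the first, $r_j=H^2/6$ and $v_j=2H$. For the second, $\mu'=H'^4/180$. Hence
\[
\frac{r_j+3\mu'}{v_j}=\vartheta H,\qquad \vartheta=\frac1{12}+\frac{N^2}{30N'^4},
\]
and $\vartheta<\frac14$ exactly when $N<\sqrt5N'^2$.

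\medskip\noindent\textbf{Claim i).}
The function $P$ has slope $-\gamma$ on every cell. If $p_1,\dots,p_N$ are its means on the cells, then
\[
T(P;\mu')=H\sum p_j^2+\frac{N\gamma^2H^3}{12}-\vartheta H\sum_{j<N}(p_{j+1}-p_j+\gamma H)^2 .
\]
We have $\sum(p_{j+1}-p_j)^2\le4\sum p_j^2-2p_1^2-2p_N^2\le4\sum p_j^2-(p_N-p_1)^2$. Therefore
\begin{equation}\label{eq:par}
T(P;\mu')\ge(1-4\vartheta)H\sum p_j^2+\vartheta H(p_N-p_1-\gamma H)^2-\frac{\gamma^2H'^4}{60}.
\end{equation}
Label the pair so that $H\le H'\le1$. Then \eqref{eq:par} is at least $-\gamma^2H'^3/60$. For the other coordinate $\frac1{12}\le\vartheta'<\frac18$. We use its version of \eqref{eq:par}, together with $\sum p_j'^2\geq\frac12(p'_{N'}-p'_1)^2$ and the inequality $\frac14X^2+\frac1{12}(X-Z)^2\ge\frac1{16}Z^2$. This gives
\[
T'(P';\mu)\ge\gamma'^2\Big(\frac{H'^3}{16}-\frac{H^4}{60}\Big)\ge\frac{\gamma'^2H'^3}{24}.
\]
Since $\gamma^2\le2(\gamma+\gamma')^2+2\gamma'^2$, we obtain
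\[
Q\ge\big(\tfrac23-\tfrac1{30}\big)(\gamma+\gamma')^2+\tfrac1{120}\gamma'^2H'^3 .
\]
This is positive unless $\gamma=\gamma'=0$. In that case \eqref{eq:par} shows that $Q>0$ unless $P=P'=0$. Apply Lemma~\ref{lem:second}.

\medskip\noindent\textbf{Claim ii).}
Let $N=\max N_l$ and $N'=\min N_l$, so that $N\ge10$. Take $S'=0$, and let $S$ have the values $p_j=(-1)^j\sin((j-\frac12)\pi/N)$. This is the top eigenvector of the Laplacian of a path. It has mean zero, and
\[
Q(S,0)=H\Big(1-4\vartheta\cos^2\frac{\pi}{2N}\Big)\sum p_j^2 .
\]
The assumption gives $4\vartheta\ge1+\frac4{3N}$, while $\cos^2\frac\pi{2N}\ge1-\frac1{4N}$. Hence $Q(S,0)<0$.
\end{proof}

\begin{rem}
The loss of this model is $\frac8{45}\sum_lN_l^{-4}$. For fixed $d\geq2$ the minima in i) thus have losses ranging from order $m^{-4}$ to order $m^{-2}$. Claim i) also covers all choices $N_l\in\{2,\dots,8\}$, which gives at least $7^d/(6d+1)$ local minima with $m=4d$.
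\end{rem}

\section{General targets}

In this section we show that both examples are typical. We call $f\in C^4[-1,1]$ \emph{regular} if $g=f''$ has only simple zeros and $g(\pm1)\ne0$. Regular targets are open and dense in $C^4$. Constants may depend on $f$, but never on the allocation.

\subsection{Classification in one dimension}

Let $f$ be regular, with $k\ge0$ inflection points and closed arcs $I_0,\dots,I_k$. Multiplying $f$ by a non-zero constant does not change $B$. When discussing a single inflection point $z$ we may therefore assume $g'(z)=1$.

\begin{lem}[Short cells]\label{lem:short}
There are $h>0$ and a function $\kappa$, piecewise continuous on the arcs and equal to $-\lambda$ near the inflection points, such that the following holds for cells of length $0<H<h$.
\begin{itemize}
\item[i)] If $g\neq0$ on the cell, then $B$ is positive definite.
\item[ii)] Let the cell contain $z$, and put $y=(b-z)/H$. Then $L<R$, and $L<0<R$ if $y=\frac12$. If $L\le0\le R$, then $\frac13<y<\frac23$, $HV>\frac{35}4R$ and $HU<\frac{35}4L$. In that case each diagonal coefficient of $B$ with a non-zero denominator exceeds $2/H$.
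\end{itemize}
\end{lem}

\begin{proof}
\textbf{Claim i).} Near a simple zero, $\lambda=1/(x-z)+O(1)$ and $\lambda'=g''/g-\lambda^2<0$. Choose $\zeta>0$ so that the $3\zeta$-neighbourhoods of the zeros are disjoint and lie in $(-1,1)$, and so that $\lambda'<0$, $|\lambda|\ge2$ and $(x-z)\lambda>0$ on them. Let $\Lambda-1$ be the maximum of $|\lambda|$ outside the $\zeta$-neighbourhoods, and put $\omega(x)=e^{\Lambda(x-1)}\in(0,1]$. Define
\[
\kappa=-\lambda\ \text{ within distance $2\zeta$ of a zero},\qquad \kappa=\omega-\lambda/5\ \text{ elsewhere}.
\]
Take $h<\zeta$. If both endpoints of the cell are in the first zone, use \eqref{eq:B}. Suppose that exactly one is. At the other endpoint $\kappa+\lambda=\omega+\frac45\lambda$ has the sign of $x-z$. It is positive if that endpoint is $b$ and negative if it is $a$. So $B$ is at least as large as it is for $\kappa=-\lambda$.

Suppose that both endpoints are in the second zone. Put $X=\lambda_L+\kappa(a)$ and $X'=\lambda_R+\kappa(b)$. The weights $\nu(1-\nu)^2$ and $\nu^2(1-\nu)$ have means $\frac25$ and $\frac35$. Hence, uniformly as $H\to0$,
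\[
\theta=1+\tfrac15\lambda H+o(H),\qquad X'-X=(\tfrac15\lambda'+\kappa')H+o(H)=\omega'H+o(H),
\]
and $X,X'=\omega+\frac45\lambda+o(1)$. The diagonal coefficients in \eqref{eq:B} are $2/H+O(1)$. The determinant is
\[
\frac2H\Big(\theta X'-\frac X\theta\Big)-XX'=2\omega'-\omega\big(\omega+\tfrac45\lambda\big)+o(1)\ge\Lambda\omega+o(1),
\]
which is positive for small $h$.

\medskip\noindent\textbf{Claim ii).} On the cell, $g=x-z+O(H^2)$. So \eqref{eq:cubic} holds with an error $O(H)$ in each fraction. This gives the first two assertions. If $L\le0\le R$, then $\frac25-O(H)\le y\le\frac35+O(H)$, and
\[
HV-\tfrac{35}4R=H^3\Big(\frac{34-55y}{240}+O(H)\Big)>0 .
\]
Also $H|\kappa(b)|\le\frac52+O(H)$. The coefficient of $u'^2$ thus exceeds $(\frac94-O(H))/H$. The statements about $U$ and $u^2$ follow by reflection.
\end{proof}

Let $D_i(p)$ be the least error of a fit of $f$ on $I_i$ by $p$ affine pieces, not necessarily continuous. With $A_i=\int_{I_i}|g|^{2/5}$, the classical formula is
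\begin{equation}\label{eq:D}
D_i(p)=(1+o(1))\,\frac{A_i^5}{720\,p^4}\qquad(p\to\infty).
\end{equation}
Indeed, $e=H^5(g(a)^2+o(1))/720$ uniformly on short cells, and optimal cells shrink as $p\to\infty$. H\"older's inequality $\sum e\ge p^{-4}(\sum e^{1/5})^5$ gives the lower bound. Cells carrying equal mass of $(|g|+\eta)^{2/5}$, with $\eta\downarrow0$, give the upper bound.

\begin{thm}\label{thm:main}
For every regular $f$ there are $\varepsilon>0$ and $n_*$ such that, at all widths:
\begin{itemize}
\item[i)] every stationary fit with loss below $\varepsilon$ is a non-degenerate local minimum and has no kink at an inflection point;
\item[ii)] two such fits with the same allocation are equal;
\item[iii)] every allocation $(n_0,\dots,n_k)$ with all $n_i\ge n_*$ belongs to such a fit, and its loss lies between $\sum_iD_i(n_i+1)$ and $\sum_iD_i(n_i-1)$.
\end{itemize}
\end{thm}

\begin{proof}
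Take $h<\frac18\min|I_i|$ as in Lemma~\ref{lem:short}. Since $f$ is affine on no interval, $e$ is bounded away from zero on cells of any given minimal length. We can therefore make all cells as short as we wish by taking $\varepsilon$ small. For ordered points $t=(t_1,\dots,t_m)$ let $E(t)$ be the sum of $e$ over the cells. Its derivative in $t_j$ is $R^2$ of the left cell minus $L^2$ of the right cell. In particular $\nabla E=0$ at a stationary fit.

\medskip\noindent\textbf{Claim i).}
A kink at an inflection point is excluded by the signs of the residuals. Both neighbours of a crossing cell are inner, so the crossing cell has $L<0<R$. By Lemma~\ref{lem:short}, $B$ is positive definite on every cell. Apply Lemmas~\ref{lem:local} and~\ref{lem:second}.

\medskip\noindent\textbf{Claim ii).}
Let $\Psi$ be a continuous increasing function on $[-1,1]$ with $\Psi'=\exp(-2\int\kappa)$ inside each arc. It exists because $\Psi'$ is a multiple of $g^2$ on each side of an inflection point. Join the kinks $t,t'$ of the two fits by
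\[
t_j(\tau)=\Psi^{-1}\big((1-\tau)\Psi(t_j)+\tau\Psi(t_j')\big),\qquad0\le\tau\le1 .
\]
The points stay strictly ordered and inside their arcs. By the uniform continuity of $\Psi$ and $\Psi^{-1}$, all cells stay shorter than $h/2$ if $\varepsilon$ is small. Except at finitely many times, $\ddot t_j=2\kappa(t_j)\dot t_j^2$. The error $\varphi(\tau)=e(a(\tau),b(\tau))$ of a cell is $C^1$ and piecewise $C^2$, and Lemma~\ref{lem:cell} gives
\begin{equation}\label{eq:convex}
\varphi''=2B(L\dot a,R\dot b).
\end{equation}
Here the terms containing $L$ or $R$ are omitted if that residual vanishes. For an inner cell it follows that $\varphi'(1)\ge\varphi'(0)$, strictly if the cell moves.

We claim that $\varphi'(1)\ge\varphi'(0)$ for a crossing cell too. By Lemma~\ref{lem:short}, $\varphi''\ge0$ whenever $L\le0\le R$. The remaining times form disjoint open intervals on which $R<0$ or $L>0$. By symmetry it suffices to show $\varphi'(\tau_2)\ge\varphi'(\tau_1)$ for a maximal interval $(\tau_1,\tau_2)$ with $R<0$. Since $R>0$ at times $0$ and $1$, we have $R=0$ at both of its ends.

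For $0<z-a<h/2$ we have $R(a,z)<0<R(a,2z-a)$. At every zero of $R(a,\cdot)$ in $(z,a+h)$ we have $\partial_bR=V>0$. So there is a unique such zero $\beta(a)$, and it is a $C^1$ function of $a$. Put $\psi(\tau)=e(a(\tau),\beta(a(\tau)))$. Then $\psi'=-L^2\dot a$, with $L$ taken on $[a,\beta(a)]$, and this agrees with $\varphi'$ at $\tau_1$ and $\tau_2$. On that cell $\partial_bL=2R/H=0$. Hence $\psi''=2B(L\dot a,0)\ge0$, which proves the claim.

Every kink is an endpoint of an inner cell. If $t\ne t'$, summing over the cells shows that $dE/d\tau$ is strictly larger at $1$ than at $0$. But it vanishes at both.

\medskip\noindent\textbf{Claim iii).}
Consider the weakly ordered vectors $t$ that consist of consecutive blocks of $n_i$ points in $I_i$. In this part, the crossing cells are those that join two blocks, and we put $e=L=R=0$ on cells of length zero. Let $\Omega$ be the compact set of such vectors with $L\le0\le R$ on every crossing cell, in the normalization $g'(z)=1$ of its inflection point. Let $t$ minimize $E$ on $\Omega$.

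Placing the first and last point of each block at the ends of its arc gives a vector in $\Omega$. Hence $E(t)\le\sum_iD_i(n_i-1)$, which is below $\varepsilon$ for large $n_*$. So all cells are short, and every arc has an inner cell of positive length. We show that no constraint is active at $t$.

\emph{Inner cells have positive length.} Otherwise some block has a spare point. Move it into an inner cell of positive length in the same arc, close to the right end. The crossing cells are unchanged, and $E$ decreases because $\partial_be=R^2>0$.

\emph{Crossing cells have positive length.} Otherwise replace $[z,z]$ by $[z-\eta,z+\eta]$, which is allowed by Lemma~\ref{lem:short}. The errors of the two neighbours fall by a positive multiple of $\eta$, while the new cell costs $o(\eta)$.

\emph{Crossing cells have $L<0<R$.} If $R=0$, then $L<0$ and $\partial_bR=V>0$. So we stay in $\Omega$ when we increase $b$. The derivative of $E$ in this direction is minus the $L^2$ of the next cell, which is negative. The case $L=0$ is symmetric.

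Thus $t$ is interior to $\Omega$ and $\nabla E(t)=0$. At each $t_j$ the two residuals have equal squares, and both have the sign of $g(t_j)$. They are equal, so the lines join continuously. By \eqref{eq:three} and Lemma~\ref{lem:short}, $v_j/r_j>0$, so each $t_j$ is a kink. We have found a stationary fit with the given allocation and the stated upper bound. Cutting its crossing cells at the inflection points cannot increase $E$, and this gives the lower bound.
\end{proof}

\begin{cor}\label{cor:count}
A regular target with $k$ inflection points has $m^k/k!+O(m^{k-1})$ critical points with $m$ kinks and loss below $\varepsilon$. All of them are non-degenerate local minima.
\end{cor}

\begin{proof}
For large $m$ their number lies between $\binom{m-(k+1)n_*+k}{k}$ and $\binom{m+k}{k}$.
\end{proof}

\subsection{Additive targets}

By Lemma~\ref{lem:second}, one coordinate can destabilize another only through the moment $\mu$. We first estimate the sizes involved. Below, $c$ and $C$ are positive constants that may change from line to line.

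\begin{lem}\label{lem:sizes}
Let $s$ be a fit from Theorem~\ref{thm:main} whose allocation has all entries in $[n,N]$, with $n$ large. Then every inner cell has length at least $c/N$, and
\[
\min_j|r_j|\ge cN^{-15/7},\qquad \sum_{\rm cells}H^3\le Cn^{-2}\log n,\qquad|\mu|\le Cn^{-4}\log n .
\]
\end{lem}

\begin{proof}
Let $\Delta(x)$ be the distance to the nearest inflection point, capped at $1$, so that $|g|\asymp\Delta$. Let $\Delta_I$ be its maximum on a cell $I$, and write $r=f-s$. On an inner cell $|L|\asymp|R|\asymp H^2\Delta_I$, by Lemma~\ref{lem:cell} and the concavity of $\Delta$ on arcs. On a crossing cell $|R-L|\asymp H^3\asymp H^2\Delta_I$.

Away from the inflection points, $R/L=e^{O(H)}$. On an inner cell $[z+\alpha,z+\alpha']$ just to the right of $z$, the function $g/(x-z)$ is Lipschitz and non-zero, so
\[
\frac RL=e^{O(H)}\,\frac{2\alpha+3\alpha'}{3\alpha+2\alpha'}.
\]
The fraction lies between $1$ and $(\alpha'/\alpha)^{1/5}$, since $0<\frac{d}{d\log x}\log\frac{2+3x}{3+2x}\le\frac15$. The mirror statement holds to the left of $z$. Fix an arc, and let $r_*$ be the largest value of $|r|$ at a cell endpoint in it. Multiplying these ratios along the arc, from any endpoint $t$ to the one where $r_*$ is attained, gives
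\begin{equation}\label{eq:harnack}
|r(t)|\ge c\,r_*\Delta(t)^{1/5}.
\end{equation}

Each inner cell has an endpoint with $\Delta(t)\ge\Delta_I/2$. So \eqref{eq:harnack} gives $H^2\ge cr_*$. The arc has at least $n-1$ inner cells, hence $r_*\le Cn^{-2}$. Some cell meeting the middle half of the arc has length at least $c/N$, hence $r_*\ge cN^{-2}$. This also proves the bound on the inner cells.

Next, $|r(t)|\le C\Delta(t)^3$ at every kink. Indeed, near an inflection point the adjacent cell on the side of that point has length at most $3\Delta(t)$. With \eqref{eq:harnack} this gives $|r(t)|\ge cr_*^{15/14}\ge cN^{-15/7}$.

Finally, every cell has $H^2\Delta_I\le Cn^{-2}$. Therefore
\[
\sum H^3\le\int_{-1}^1\min\{4,Cn^{-2}/\Delta(x)\}\,dx\le Cn^{-2}\log n .
\]
On each cell $|\int\rho x^2|=|\int\rho\,(x-a)^2|\le CH^5\Delta_I\le Cn^{-2}H^3$. Summing gives the bound on $\mu$.
\end{proof}

\begin{thm}\label{thm:additive}
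Let $F=\sum_{l=1}^df_l(x_l)$ with all $f_l$ regular. There is $N_*$, depending only on the set of functions $\{f_l\}$, with the following property. Let $N\ge N_*$, assign to every arc of every $f_l$ a number of kinks in $[N^{7/8},N]$, and let $s_l$ be the corresponding fits from Theorem~\ref{thm:main}. Then $\sum_ls_l(x_l)$ is a non-degenerate local minimum.
\end{thm}

\begin{proof}
The forms $T_l(\cdot\,;0)$ are positive definite by Lemmas~\ref{lem:local} and~\ref{lem:short}. By Lemma~\ref{lem:second} it suffices to show that $T_l(P;\mu_{l'})>0$ for every $P\ne0$ with the same slope $-\gamma$ on all cells. Write
\[
T=T_l(P;0)>0,\qquad W=\sum_j\frac{r_j}{v_j}J_j(P)^2=\int P^2-T .
\]
We bound $W$ in terms of $T$.

By Lemma~\ref{lem:short}, \eqref{eq:three} holds on the crossing cells too. If $H,H'$ are the lengths of the cells adjacent to $t_j$, then $v_j/r_j\ge3/H+3/H'$. The Cauchy--Schwarz inequality gives
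\[
\frac{r_j}{v_j}J_j(P)^2\le\tfrac13\big(HP(t_j-)^2+H'P(t_j+)^2\big).
\]
On each cell $H(P(a)^2+P(b)^2)=2\int_a^bP^2+\gamma^2H^3/3$. Hence $W\le\frac23(T+W)+\frac19\gamma^2\sum H^3$, that is,
\[
W\le2T+\tfrac13\gamma^2\sum H^3 .
\]

The slope $\gamma$ is controlled by the first cell $I=[-1,t_1]$, of length $H_0$. On it $\int_IP_u^2=4u_1^2/H_0$, while $B(0,u_1)=(2/H_0+O(1))u_1^2\ge u_1^2/H_0$ for large $N$. The other cells contribute non-negative terms in Lemma~\ref{lem:local}. So
\[
T\ge\int_I(P-P_u)^2+\frac14\int_IP_u^2\ge\frac15\int_IP^2\ge\frac{\gamma^2H_0^3}{60}.
\]
Together these give $W\le22\,T\,H_0^{-3}\sum H^3$. By Lemma~\ref{lem:sizes} with $n=N^{7/8}$,
\[
T_l(P;\mu_{l'})\ge T-\frac{3|\mu_{l'}|}{\min_j|r_j|}\,W\ge T\big(1-CN^{36/7}\,n^{-6}\log^2n\big).
\]
Since $\frac{36}7<6\cdot\frac78$, this is positive for large $N$.
\end{proof}

\begin{cor}
Suppose that the summands have $K\ge2$ arcs in total. As $m\to\infty$, a fraction $1-o(1)$ of all allocations of $m$ kinks to these arcs are suboptimal non-degenerate local minima. In particular there are at least $(1-o(1))\,m^{K-1}/(K-1)!$ such minima.
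\end{cor}

\begin{proof}
Almost all allocations have every entry at least $m^{7/8}$, so Theorem~\ref{thm:additive} applies with $N=m$. The residuals of the coordinates have mean zero, so their losses add up. By Theorem~\ref{thm:main} and \eqref{eq:D}, the total is
\[
\frac{1+o(1)}{720}\sum_{i=1}^K\frac{A_i^5}{n_i^4}.
\]
On the simplex $\sum n_i=m$, the sum has its unique minimum at $n_i$ proportional to $A_i$. An allocation can therefore be globally optimal only if it is within $o(m)$ of that point. Such allocations form a vanishing fraction.
\end{proof}

\begin{rem}
These minima persist on finite datasets. Fix the width, and draw independent uniform inputs with labels $F(\mathbf{x})$ plus bounded independent centred noise. On a small closed ball in the coordinates \eqref{eq:chart}, twice the mean squared error converges uniformly to $\LL$ plus a constant, almost surely. For large samples its minimum over the ball is attained in the interior, and so is a local minimum of the training error.
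\end{rem}

The exponent $\frac78$ is what our estimates give. Theorem~\ref{thm:paraboloid} shows that it cannot be lowered below $\frac12$.

\begin{conj}
If no summand has an inflection point, then the conclusion of Theorem~\ref{thm:additive} holds whenever $\max n_i\le c\,(\min n_i)^2$, for some $c>0$ depending on the target.
\end{conj}

\section{Discussion}

The six-point example of \citet{SCP} reflects the general structure of one-dimensional rectifier regression. At small error, the critical points with $m$ kinks are indexed by allocations, and none of them is a saddle. Additional dimensions offer a way out, since the units can tilt. For additive targets this way opens only when the allocation is very unbalanced, so the number of suboptimal minima keeps growing with the width.

The results have definite limits. They assume uniform inputs and one always active unit. Except for the cubic, the one-dimensional count covers only losses below a fixed threshold. In higher dimensions the count is a lower bound, because we have not examined minima with oblique kink planes. Finally, we have described which allocations are traps, but not which of them training reaches from a random initialization.

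\begin{thebibliography}{99}

\bibitem[Arjevani and Field(2021)]{AF}
Y.~Arjevani and M.~Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. arXiv:2107.10370, 2021.

\bibitem[Barrow and Smith(1978)]{BS}
D.~L. Barrow and P.~W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. \emph{Quart. Appl. Math.}, 36:293--304, 1978.

\bibitem[Barrow et~al.(1978)]{BCSW}
D.~L. Barrow, C.~K. Chui, P.~W. Smith and J.~D. Ward. Unicity of best mean approximation by second order splines with variable knots. \emph{Math. Comp.}, 32:1131--1143, 1978.

\bibitem[Cheridito et~al.(2022)]{CJR}
P.~Cheridito, A.~Jentzen and F.~Rossmannek. Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. \emph{J. Nonlinear Sci.}, 32(5), 2022.

\bibitem[Chow(1982)]{Chow}
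J.~Chow. On the uniqueness of best $L_2[0,1]$ approximation by piecewise polynomials with variable breakpoints. \emph{Math. Comp.}, 39:571--585, 1982.

\bibitem[Huang et~al.(2026)]{HPWL}
L.~Huang, L.~Pang, T.~Wang and J.~Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

\bibitem[Ibragimov et~al.(2022)]{IJKR}
S.~Ibragimov, A.~Jentzen, T.~Kr\"oger and A.~Riekert. On the existence of infinitely many realization functions of non-global local minima for artificial neural networks with ReLU activation. arXiv:2202.11481, 2022.

\bibitem[McClure(1975)]{McClure}
D.~E. McClure. Nonlinear segmented function approximation and analysis of line patterns. \emph{Quart. Appl. Math.}, 33:1--37, 1975.

\bibitem[Safran and Shamir(2018)]{SS}
I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. In \emph{ICML}, 2018.

\bibitem[\'Swirszcz et~al.(2016)]{SCP}
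G.~\'Swirszcz, W.~M. Czarnecki and R.~Pascanu. Local minima in training of neural networks. arXiv:1611.06310, 2016.

\bibitem[Zimmermann et~al.(2026)]{ZGBL}
J.~P. Zimmermann, M.~Grillo, A.~Balakin and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

\end{thebibliography}

\end{document}
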